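# Robust Stochastic Optimization with Network Recourse: Exact Reformulations of Polynomial Size for Separable Semialgebraic Moments

Claude

*Autonomous unpublished manuscript*

Chen, Sim and Xiong (2020) show that the worst-case expectation of a scenario-wise affine function over an event-wise ambiguity set is the value of a classical robust optimization problem. For a piecewise affine loss, their reformulation needs one robust constraint per piece and scenario. Under Slater's condition, we extend their theorem to losses that contain the cost of a network recourse problem with $J$ nodes. Such a loss can have $2^J$ pieces, yet our reformulation is exact and has polynomial size. The random variables that enter the recourse problem must have nonnegative coefficients, interval supports, and separable generalized moments built from a fixed finite family of convex semialgebraic functions. The reformulation uses semidefinite constraints, and the exponent in the size bound depends on that family. The main step concerns the constraint that a multiple of a closed convex function $\phi$ on the line dominates a sum of $J$ hinge functions with variable coefficients. We prove that it has a semidefinite representation of size polynomial in $J$ if and only if $\phi$ is semialgebraic.

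*Key words:* distributionally robust optimization, event-wise ambiguity set, semidefinite representation, Markov moment problem.

## 1. Introduction

Distributionally robust models are easiest to use when the worst-case expectation can be replaced by an exact conic formulation of moderate size. The event-wise ambiguity set of Chen et al. (2020) provides such formulations for generalized-moment, mixture-distribution and Wasserstein models in a single format. Their Theorem 1 treats scenario-wise affine losses, and their Theorem 3 treats a maximum of affine functions by listing its pieces. The frameworks of Wiesemann et al. (2014) and Zhen et al. (2021) also proceed piece by piece. Recourse costs, however, usually have exponentially many pieces. This already happens for a sum of $J$ hinge functions (Gorissen and den Hertog 2013). For such losses, Chen et al. (2020, Section 5 and Appendix D) turn to a conservative approximation.

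Exact compact formulations are known in several special cases. Marginal moment models use combinatorial structure under which the coefficient of each random variable takes few values across the pieces (Bertsimas et al. 2004, Natarajan et al. 2009, Mak et al. 2015). Long et al. (2024) treat supermodular recourse costs with scenario-wise supports, means and mean absolute deviations, so their generalized moments are piecewise linear. Hanasusanto and Kuhn (2018) obtain linear programs for certain type-1 Wasserstein balls without support constraints, and copositive programs for type-2 balls. For the related box-constrained quadratic problems, exact semidefinite formulations are known for submodular objectives in up to three variables (Burer et al. 2026) and under bounds on treewidth and vertex degrees (Khajavirad 2026). Submodularity also yields efficient algorithms based on separation oracles (Chen et al. 2022, Natarajan et al. 2023), but these do not provide a compact conic model.

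In this paper, we extend Theorem 1 of Chen et al. (2020) to network recourse costs with arbitrary nonnegative coefficients, which may depend on the decisions. The coefficient of a single random variable can then take $2^J$ values across the pieces. We allow separable generalized moments built from any fixed finite family of convex semialgebraic functions, and we obtain an exact reformulation of polynomial size. This covers higher central and partial moments, as well as type-$p$ Wasserstein balls in the $\ell_p$ norm on a box for each fixed rational $p\ge1$. To our knowledge, no exact semidefinite formulation of polynomial size was available even for a sum of hinge functions of one random variable with a given mean and a bounded fourth moment.

Our reduction to one random variable uses established ideas: the greedy vectors of Edmonds (1970) and comonotone splitting (Meilijson and Nádas 1979, Landsberger and Meilijson 1994). For a quadratic moment function, the remaining problem yields to an elementary identity, closely related to the scheduling polyhedron of Queyranne (1993). The substance of the paper is the general case, for which we construct sum-of-squares certificates whose degree does not depend on $J$. For polynomials, we use Markov's exponential transform (Krein and Nudelman 1977, Kerov 1998). Its positivity is classical, and our contribution is the degree bound. For semialgebraic functions, we also adapt the tensor method that Scheiderer (2021) used to represent planar convex sets.

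**Notations.** We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. The symbols $\operatorname{ri}$, $\operatorname{dom}$ and $\psi^*$ denote relative interior, effective domain and convex conjugate. A function is *semialgebraic* if its epigraph is a finite Boolean combination of sets defined by polynomial inequalities. A *semidefinite representation* describes a set as a projection of the solutions of linear constraints and linear matrix inequalities. Its *size* is the number of variables and linear constraints plus the total order of the matrices.

## 2. Framework for Network Recourse

Consider $J$ nodes with loads $\boldsymbol\eta\in\mathbb R^J$. Load can be moved from node $j$ to node $j'$ up to a capacity $\kappa_{jj'}\in[0,\infty]$, and any positive load that remains is penalized. The recourse cost is

$$\Omega(\boldsymbol\eta;\boldsymbol\kappa)=\min\{\boldsymbol 1^\top\boldsymbol y\mid(\boldsymbol y,\boldsymbol x)\in\mathcal Y(\boldsymbol\eta;\boldsymbol\kappa)\},$$

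where

$$\mathcal Y(\boldsymbol\eta;\boldsymbol\kappa)=\Big\{(\boldsymbol y,\boldsymbol x)\ \Big|\ \boldsymbol y\ge\boldsymbol 0,\ \ \boldsymbol 0\le\boldsymbol x\le\boldsymbol\kappa,\ \ y_j+\sum_{j'}(x_{jj'}-x_{j'j})\ge\eta_j\ \ \forall j\in[J]\Big\}.$$

The max-flow min-cut theorem gives

$$\Omega(\boldsymbol\eta;\boldsymbol\kappa)=\max_{\boldsymbol\pi\in\{0,1\}^J}\{\boldsymbol\pi^\top\boldsymbol\eta-\operatorname{cut}(\boldsymbol\pi)\},\qquad \operatorname{cut}(\boldsymbol\pi)=\sum_{\pi_j=1,\ \pi_{j'}=0}\kappa_{jj'}.\tag{1}$$

We partition the uncertain vector as $\boldsymbol z=(\boldsymbol u,\boldsymbol v,\boldsymbol\zeta)$. The primary part $\boldsymbol u\in\mathbb R^{I_u}$ drives the loads, $\boldsymbol v\in\mathbb R^{I_v}$ is auxiliary, and $\boldsymbol\zeta$ collects all other components. The loss in scenario $s\in[S]$ is

$$f_s(\boldsymbol z)=\boldsymbol g_s^\top\boldsymbol z+h_s+\Omega(\boldsymbol A_s\boldsymbol u+\boldsymbol b_s;\boldsymbol\kappa_s),\qquad \boldsymbol A_s\ge\boldsymbol 0\ \text{entrywise}.\tag{2}$$

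The data $\boldsymbol g_s,h_s,\boldsymbol A_s,\boldsymbol b_s$ and the finite capacities may be affine in the decisions, provided that $\boldsymbol A_s$ and $\boldsymbol\kappa_s$ remain nonnegative. With zero capacities, the last term of (2) is $\sum_j(\boldsymbol A_s\boldsymbol u+\boldsymbol b_s)_j^+$.

## 3. Event-Wise Ambiguity Set

Following Chen et al. (2020), let $\mathcal F$ consist of the distributions $\mathbb P$ of $(\tilde{\boldsymbol z},\tilde s)$, with $\tilde{\boldsymbol z}$ integrable, such that

$$\mathbb E_{\mathbb P}[\tilde{\boldsymbol z}\mid\tilde s\in\mathcal E_k]\in\mathcal Q_k\ \ \forall k\in[K],\qquad \mathbb P[\tilde{\boldsymbol z}\in\mathcal Z_s\mid\tilde s=s]=1\ \ \forall s\in[S],\qquad(\mathbb P[\tilde s=s])_{s\in[S]}\in\mathcal P.$$

The nonempty events $\mathcal E_k\subseteq[S]$ may overlap. The sets $\mathcal Q_k$ are closed and convex, and $\mathcal P$ is a closed convex set of strictly positive probability vectors. We write $\mathcal K_s=\{k\mid s\in\mathcal E_k\}$ and $q_k(\boldsymbol p)=\sum_{s\in\mathcal E_k}p_s$.

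We consider support sets of the form

$$\mathcal Z_s=\Big\{(\boldsymbol u,\boldsymbol v,\boldsymbol\zeta)\ \Big|\ u_i\in\mathcal U_{si}\ \ \forall i\in[I_u],\quad v_r\ge\sum_{i\in[I_u]}\phi_{sir}(u_i)\ \ \forall r\in[I_v],\quad\boldsymbol\zeta\in\mathcal W_s\Big\}.\tag{3}$$

Here $\mathcal W_s$ is any nonempty closed convex set, and each $\phi_{sir}:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. Each $\mathcal U_{si}$ is a closed interval, possibly unbounded, that meets $\bigcap_{r\in[I_v]}\operatorname{int}\operatorname{dom}\phi_{sir}$. We let $\phi_{si0}$ equal $0$ on $\mathcal U_{si}$ and $+\infty$ elsewhere.

*Slater's condition* means that there are $\boldsymbol p^\circ\in\operatorname{ri}\mathcal P$ and $\boldsymbol z_s^\circ\in\operatorname{ri}\mathcal Z_s$ with $\sum_{s\in\mathcal E_k}p^\circ_s\boldsymbol z^\circ_s/q_k(\boldsymbol p^\circ)\in\operatorname{ri}\mathcal Q_k$ for all $k$. It follows from the strict conic feasibility assumed by Chen et al. (2020).

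For a convex function $\phi$ on the line, we define the *hinge cone*

$$\mathcal H_J(\phi)=\left\{(w,\boldsymbol a,\boldsymbol c)\in\mathbb R_+\times\mathbb R^{J+1}\times\mathbb R^{J+1}\ \middle|\ \begin{array}{l}a_1,\dots,a_J\ge0\\ w\phi(u)\ge a_0u+c_0+\sum_{j\in[J]}(a_ju+c_j)^+\quad\forall u\in\operatorname{dom}\phi\end{array}\right\}.$$

This cone is convex. Expanding the hinges describes it by $2^J$ robust linear constraints.

**Theorem 1.** *Let the losses have the form (2) and the supports the form (3), and assume Slater's condition.*

*(i) The worst-case expectation $\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[f_{\tilde s}(\tilde{\boldsymbol z})]$ equals the optimal value of*

$$\begin{array}{lll}\inf&\gamma\\
\text{s.t.}&\gamma\ge\boldsymbol\alpha^\top\boldsymbol p+\sum_{k\in[K]}\boldsymbol\beta_k^\top\boldsymbol\mu_k&\forall\boldsymbol p\in\mathcal P,\ \boldsymbol\mu_k\in q_k(\boldsymbol p)\mathcal Q_k,\ k\in[K]\\
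&\alpha_s+(\boldsymbol w_s^\zeta)^\top\boldsymbol\zeta+c_{s0}\ge h_s+\boldsymbol 1^\top\boldsymbol y_s&\forall\boldsymbol\zeta\in\mathcal W_s,\ s\in[S]\\
&(\boldsymbol w_s^u,\boldsymbol w_s^v,\boldsymbol w_s^\zeta)=\sum_{k\in\mathcal K_s}\boldsymbol\beta_k-\boldsymbol g_s,\quad\boldsymbol w_s^v\ge\boldsymbol 0&\forall s\\
&\sum_r\boldsymbol a^{sir}=(-w^u_{si},\boldsymbol A_{si}),\quad\sum_{i',r}\boldsymbol c^{si'r}=(c_{s0},\boldsymbol c_s)&\forall s,i\\
&(\boldsymbol y_s,\boldsymbol x_s)\in\mathcal Y(\boldsymbol b_s-\boldsymbol c_s;\boldsymbol\kappa_s)&\forall s\\
&(w^v_{sr},\boldsymbol a^{sir},\boldsymbol c^{sir})\in\mathcal H_J(\phi_{sir})&\forall s,i,r.\end{array}\tag{4}$$

*Here $r$ ranges over $0,\dots,I_v$, we set $w^v_{s0}=1$, and $\boldsymbol A_{si}$ is column $i$ of $\boldsymbol A_s$. The variables are $\gamma,\boldsymbol\alpha,\boldsymbol\beta,\boldsymbol w,\boldsymbol a,\boldsymbol c,\boldsymbol y,\boldsymbol x$. The infimum is attained when it is finite.*

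*(ii) Let $\Phi$ be a finite family of closed proper convex semialgebraic functions on the line. Suppose that each $\phi_{sir}$ with $r\ge1$ is zero or a positive multiple of a member of $\Phi$ composed with an invertible affine map. Then each constraint in the last line of (4) has a semidefinite representation of size at most $C(J+1)^d$, where $C$ and $d$ depend only on $\Phi$. For fixed $\Phi$, problem (4) therefore consists of $S+1$ classical robust linear constraints and a semidefinite system of size polynomial in $S$, $K$, $J$ and the dimension of $\boldsymbol z$.*

Taking $I_u=I_v=J=0$ recovers Theorem 1 of Chen et al. (2020), with arbitrary closed convex supports. The data of (2) enter (4) linearly, so the decisions can be optimized jointly with the new variables. For a maximum of $L$ losses of the form (2), the proof shows that it suffices to repeat all constraints but the first $L$ times, with common $\boldsymbol\alpha$ and $\boldsymbol\beta$.

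## 4. Semidefinite Representation of Hinge Cones

Part (ii) of Theorem 1 rests on the following characterization. It also shows that the hinge cones admit no semidefinite representation for any larger class of moment functions.

**Theorem 2.** *For a closed proper convex function $\phi$ on the line, the following are equivalent.*

*(a) The function $\phi$ is semialgebraic.*

*(b) The cone $\mathcal H_J(\phi)$ has a semidefinite representation for some $J\ge0$.*

*(c) There are constants $C,d$ such that, for every $J$, the cone $\mathcal H_J(\phi)$ has a semidefinite representation of size at most $C(J+1)^d$.*

*If $\phi$ has finitely many polynomial pieces of degree at most $n$, where $n\ge2$, then it suffices to use linear constraints and one matrix inequality of order at most $4(n+1)(J+1)^n$ per piece.*

The representations come from sum-of-squares certificates. Let $\mathcal I$ be an interval and $V$ a finite-dimensional space of real functions on $\mathcal I$. On $\{0,1\}^J\times\mathcal I$, consider the span of the products $p(\boldsymbol\pi)v(u)$, where $p$ is a polynomial of degree at most $d$ and $v\in V$. Let $\Sigma(V,d)$ be the cone of sums of squares of elements of this span.

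By taking Gram matrices in a basis, we see that $\Sigma(V,d)$ is a linear image of the positive semidefinite cone of order at most $(J+1)^d\dim V$. No nonzero positive semidefinite matrix is mapped to zero, so $\Sigma(V,d)$ is closed. Since $\pi_j=\pi_j^2$ and $1-\pi_j=(1-\pi_j)^2$, every affine function that is nonnegative on $\{0,1\}^J$ is a sum of squares of affine functions.

For $D:\mathcal I\times\mathcal I\to\mathbb R$ and points $t_0\le\dots\le t_J$ in $\mathcal I$, define

$$\widehat D(\boldsymbol\pi,u)=D(t_0,u)+\sum_{j\in[J]}\pi_j\big(D(t_j,u)-D(t_{j-1},u)\big).$$

We call $D$ *certified on $\mathcal I$* if there are $V$ and $d$ such that $\widehat D\in\Sigma(V,d)$ for every $J$ and every choice of the points. The function to be certified is the gap between $\phi$ and its tangent at $t$,

$$D_\phi(t,u)=\phi(u)-\phi(t)-\phi'(t)(u-t).$$

**Proposition 1.** *Let $\mathcal I$ have endpoints $\underline u<\overline u$, possibly infinite. Let $\rho$ be a polynomial of degree at most $d-2$ that is nonnegative on $\mathcal I$. Then $D(t,u)=\int_u^t(\tau-u)\rho(\tau)\,d\tau$ is certified on $\mathcal I$ with degree $d$. The space $V$ can be taken as the span of $u^k\sqrt{\omega(u)}$, where $0\le k\le d$ and $\omega$ is the product of a subset of the finite factors among $u-\underline u$ and $\overline u-u$.*

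With $\rho=\phi''$, this certifies $D_\phi$ on every polynomial piece of $\phi$. The general case builds on it.

**Proposition 2.** *Let $\phi$ be closed, proper, convex and semialgebraic. Up to finitely many points, $\operatorname{dom}\phi$ is a finite union of open intervals on each of which $\phi$ is continuously differentiable and $D_\phi$ is certified.*

We prove the theorems in Appendix A and the propositions in Appendices B and C.

## 5. Modeling Examples

### Generalized-Moment and Mixture-Distribution Ambiguity Sets

Theorem 1 accommodates event-wise upper bounds on the expectations of $|u_i-\mu|^p$ and $((u_i-\mu)^+)^p$ for any fixed finite set of rational orders $p\ge1$. It also accommodates the Huber loss, $\sqrt{1+u_i^2}$, and $1/u_i$ on the positive half-line. Centers, scales and intervals may vary with the scenario, and the scenario probabilities may be uncertain.

### Wasserstein Ambiguity Set

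Consider a type-$p$ Wasserstein ball of radius $\theta>0$ in the $\ell_p$ norm, with a box as support and samples $\hat{\boldsymbol u}_1,\dots,\hat{\boldsymbol u}_S$ in that box. By Theorem 2 and Appendix C of Chen et al. (2020), it has an event-wise representation with $v\ge\sum_i|u_i-\hat u_{si}|^p$ and $\mathbb E_{\mathbb P}[\tilde v]\le\theta^p$. Slater's condition holds at relative interior points near $(\hat{\boldsymbol u}_s,0)$. For each fixed rational $p\ge1$, Theorem 1 therefore gives an exact semidefinite program of polynomial size for every loss (2). One such loss is problem (30) in their Appendix D, with the nonnegative matrices used there.

### Limits of the Model

Standard reductions show why sign and separability conditions are needed. Let $\boldsymbol B$ be the oriented node-edge incidence matrix of a graph with $N$ nodes, and let $\chi$ be its maximum cut size.

Under the separable constraint $\mathbb E\|\tilde{\boldsymbol u}\|_2^2\le1$, the worst-case expectation of $\|\boldsymbol B\tilde{\boldsymbol u}\|_1$ is $\max_{\boldsymbol x\in\{\pm1\}^N}\|\boldsymbol B^\top\boldsymbol x\|_2=2\sqrt\chi$. This loss is a sum of hinges with coefficients of both signs.

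Next let $\boldsymbol M=\boldsymbol B\boldsymbol B^\top+\boldsymbol I/(2N)$. Under the nonseparable constraint $\mathbb E[\tilde{\boldsymbol u}^\top\boldsymbol M^{-1}\tilde{\boldsymbol u}]\le1$, the squared worst-case expectation of $\sum_j\tilde u_j^+$ is $\max_{\boldsymbol\pi\in\{0,1\}^N}\boldsymbol\pi^\top\boldsymbol M\boldsymbol\pi\in[\chi,\chi+1/2]$. Dropping either condition thus makes the problem NP-hard.

## 6. Conclusion

For network recourse with nonnegative coefficients, interval supports and separable convex semialgebraic moments from a fixed family, the event-wise worst-case expectation has an exact reformulation of polynomial size. The matrices can be large, and we make no claim about computational performance. We do not know whether the exponent must depend on the family. Lower bounds on generalized moments and the type-1 Wasserstein ball in the Euclidean norm are not covered.

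## A. Proofs

An ordering $o$ of $[J]$ defines a chain $\boldsymbol 0=\boldsymbol\pi^0\le\dots\le\boldsymbol\pi^J=\boldsymbol 1$ by switching on one coordinate at a time. For $G:\{0,1\}^J\to\mathbb R$, let $G^o$ be the affine function that agrees with $G$ on this chain. For $\boldsymbol a\in\mathbb R^{J+1}$, we write $\boldsymbol a(\boldsymbol\pi)=a_0+\sum_ja_j\pi_j$.

**Lemma 1** (Edmonds 1970). *If $G$ is submodular, then $G^o\le G$ for every $o$. If also $G\ge0$, then some convex combination of the functions $G^o$ is nonnegative on $\{0,1\}^J$.*

This combines the greedy description of the base polytope with the min-max formula for submodular minimization. We also use two standard facts: cut functions are submodular, and so is any concave function of $\boldsymbol a(\boldsymbol\pi)$ when $a_1,\dots,a_J\ge0$.

**Proof of Theorem 1.** Let $\lambda^*$ denote the worst-case expectation.

*Step 1: duality.* We first show that $\lambda^*$ is the least $\gamma$ for which some $(\boldsymbol\alpha,\boldsymbol\beta)$ satisfies the first constraint of (4) and

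$$\alpha_s+\sum_{k\in\mathcal K_s}\boldsymbol\beta_k^\top\boldsymbol z\ge f_s(\boldsymbol z)\qquad\forall\boldsymbol z\in\mathcal Z_s,\ s\in[S].\tag{5}$$

This is the duality of Chen et al. (2020), and we include a proof for completeness. Taking expectations in (5) gives $\gamma\ge\lambda^*$, so we may assume $\lambda^*<\infty$.

Let $\mathcal D$ be the convex set of pairs $(\boldsymbol p,\boldsymbol\mu)$ in the first constraint. Let $\mathcal N$ be the convex cone generated by the vectors $(\boldsymbol e_s,(\mathbb I[s\in\mathcal E_k]\boldsymbol z)_{k\in[K]})$, where $\boldsymbol z\in\mathcal Z_s$ and $\boldsymbol e_s$ is the $s$th unit vector. Give such a generator the reward $f_s(\boldsymbol z)$. For a point of $\mathcal N$, let $\Lambda$ be the supremum of the total reward over its representations as a finite nonnegative combination of generators. Then $\Lambda$ is concave and positively homogeneous. On $\mathcal D\cap\mathcal N$, each representation is a distribution in $\mathcal F$, so $\Lambda\le\lambda^*$ there.

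Slater's condition provides a point of $\operatorname{ri}\mathcal D\cap\operatorname{ri}\mathcal N$ (Rockafellar 1970, Theorems 6.6 and 6.8). Since $\Lambda$ is finite at that point, it is proper. Fenchel's duality theorem (Rockafellar 1970, Theorem 31.1) gives a linear functional $\ell=(\boldsymbol\alpha,\boldsymbol\beta)$ with

$$\sup_{\mathcal D}\ell+\sup_{\mathcal N}(\Lambda-\ell)=\sup_{\mathcal D\cap\mathcal N}\Lambda\le\lambda^*.$$

By homogeneity, the second supremum is zero, which implies (5). Hence $\gamma=\lambda^*$ is feasible.

It remains to show, for each $s$, that (5) is equivalent to the solvability of the other constraints of (4). We drop the index $s$.

*Step 2: sufficiency.* For $\boldsymbol z\in\mathcal Z$ and binary $\boldsymbol\pi$, the constraints of (4) give

$$(\boldsymbol w^v)^\top\boldsymbol v\ge\sum_{i,r}\big(\boldsymbol a^{ir}(\boldsymbol\pi)u_i+\boldsymbol c^{ir}(\boldsymbol\pi)\big)=-(\boldsymbol w^u)^\top\boldsymbol u+\boldsymbol\pi^\top\boldsymbol A\boldsymbol u+c_0+\boldsymbol\pi^\top\boldsymbol c.$$

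By (1), they also give $\alpha+(\boldsymbol w^\zeta)^\top\boldsymbol\zeta+c_0\ge h+\boldsymbol\pi^\top(\boldsymbol b-\boldsymbol c)-\operatorname{cut}(\boldsymbol\pi)$. Adding these inequalities and maximizing over $\boldsymbol\pi$ yields (5).

*Step 3: necessity.* Suppose that (5) holds, and define $\boldsymbol w$ as in (4). Since $\boldsymbol v$ can be increased freely, $\boldsymbol w^v\ge\boldsymbol 0$. Let $\psi_{ir}$ equal $w_r^v\phi_{ir}$ on $\operatorname{dom}\phi_{ir}$ and $+\infty$ elsewhere. Put

$$\psi_i=\sum_r\psi_{ir},\qquad\xi_i(\boldsymbol\pi)=(\boldsymbol A^\top\boldsymbol\pi)_i-w_i^u,\qquad\nu=\alpha-h+\inf_{\boldsymbol\zeta\in\mathcal W}(\boldsymbol w^\zeta)^\top\boldsymbol\zeta.$$

Then (5) says that

$$G(\boldsymbol\pi)=\nu-\sum_i\psi_i^*(\xi_i(\boldsymbol\pi))-\boldsymbol b^\top\boldsymbol\pi+\operatorname{cut}(\boldsymbol\pi)\ge0$$

whenever the cut is finite. The cut vanishes at $\boldsymbol 0$ and $\boldsymbol 1$, and $\xi_i(\boldsymbol 0)\le\xi_i(\boldsymbol\pi)\le\xi_i(\boldsymbol 1)$. Thus $\nu$ and all the values $\psi_i^*(\xi_i(\boldsymbol\pi))$ are finite. After replacing infinite capacities by sufficiently large finite ones, $G$ is real-valued, nonnegative and submodular. The replacement only shrinks $\mathcal Y$.

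Fix an ordering $o$ and an index $i$. The conjugate of a sum of proper convex functions is the attained infimal convolution of their conjugates if the relative interiors of their domains meet, where polyhedral summands need no relative interior (Rockafellar 1970, Theorem 20.1). Our assumption on $\mathcal U_{si}$ ensures this. Hence, for $j=0,\dots,J$, there is a split $\xi_i(\boldsymbol\pi^j)=\sum_r\xi_{jr}$ whose cost $\sum_r\psi_{ir}^*(\xi_{jr})$ takes the minimum value $\psi_i^*(\xi_i(\boldsymbol\pi^j))$.

The splits can be chosen nondecreasing in $j$. Given split $j-1$, choose an optimal split $j$ nearest to it in the $\ell_1$ norm. If $\xi_{jr}<\xi_{j-1,r}$, then $\xi_{jr'}>\xi_{j-1,r'}$ for some $r'$. Move the two splits toward each other by the same small amount in coordinates $r$ and $r'$. This preserves both totals and, by convexity, does not increase the sum of the two costs. Both splits remain optimal, which contradicts the choice of split $j$.

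Now let $\boldsymbol a^{ir}(\cdot)$ and $\boldsymbol c^{ir}(\cdot)$ be the affine functions with values $\xi_{jr}$ and $-\psi_{ir}^*(\xi_{jr})$ at $\boldsymbol\pi^j$. Then $a^{ir}_1,\dots,a^{ir}_J\ge0$ and $\sum_r\boldsymbol a^{ir}(\cdot)=\xi_i(\cdot)$. Applying Lemma 1 to $-\psi_{ir}^*(\boldsymbol a^{ir}(\cdot))$ gives

$$\boldsymbol a^{ir}(\boldsymbol\pi)u+\boldsymbol c^{ir}(\boldsymbol\pi)\le\boldsymbol a^{ir}(\boldsymbol\pi)u-\psi_{ir}^*(\boldsymbol a^{ir}(\boldsymbol\pi))\le\psi_{ir}(u).$$

Therefore $(w_r^v,\boldsymbol a^{ir},\boldsymbol c^{ir})\in\mathcal H_J(\phi_{ir})$. Since $\operatorname{cut}\ge\operatorname{cut}^o$, we also have

$$\nu+\sum_{i,r}\boldsymbol c^{ir}(\boldsymbol\pi)-\boldsymbol b^\top\boldsymbol\pi+\operatorname{cut}(\boldsymbol\pi)\ge G^o(\boldsymbol\pi).$$

Average the vectors $\boldsymbol a^{ir}$ and $\boldsymbol c^{ir}$ over the orderings, with the weights that Lemma 1 provides for $G$. The hinge cone constraints and the equations for $\sum_r\boldsymbol a^{ir}$ are preserved. By (1), the last inequality gives $\nu+c_0\ge\Omega(\boldsymbol b-\boldsymbol c;\boldsymbol\kappa)$. An optimal pair $(\boldsymbol y,\boldsymbol x)$ completes a solution of (4). This proves (i).

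*Step 4: size.* Enlarge $\Phi$ by the indicator functions of $\{0\}$, $[0,1]$, $[0,\infty)$ and $\mathbb R$, and then by the reflections of all its members. Every $\phi_{sir}$ arises from this finite family by positive scaling and an increasing affine substitution. These operations act on hinge cones by invertible linear maps, so (ii) follows from Theorem 2. □

**Proof of Theorem 2.** Clearly (c) implies (b). If (b) holds, then $\mathcal H_J(\phi)$ is semialgebraic by the Tarski–Seidenberg theorem. Its slice with $w=1$ and $a_j=c_j=0$ for $j\in[J]$ is $\{(a_0,c_0)\mid\phi^*(a_0)\le-c_0\}$. Hence $\phi^*$ and $\phi=\phi^{**}$ are semialgebraic.

Assume (a). If $\operatorname{dom}\phi$ is a point, the cone has a linear representation of size $O(J+1)$. Otherwise, since $\phi$ is continuous on its domain, it suffices to impose the hinge inequality on each interval $\mathcal I=(\underline u,\overline u)$ of Proposition 2. Let $V$ and $d\ge1$ certify $D_\phi$ on $\mathcal I$. Enlarge $V$ to contain $1$ and, for finite endpoints, $\sqrt{u-\underline u}$ and $\sqrt{\overline u-u}$.

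For $w,a_1,\dots,a_J\ge0$, we claim that

$$F(\boldsymbol\pi,u)=w\phi(u)-\boldsymbol a(\boldsymbol\pi)u-\boldsymbol c(\boldsymbol\pi)$$

is nonnegative on $\{0,1\}^J\times\mathcal I$ if and only if $F\in\Sigma(V,d)$. Only necessity needs proof.

Let $\psi$ equal $w\phi$ on $\mathcal I$ and $+\infty$ elsewhere. The function $G(\boldsymbol\pi)=\inf_uF(\boldsymbol\pi,u)=-\psi^*(\boldsymbol a(\boldsymbol\pi))-\boldsymbol c(\boldsymbol\pi)$ is finite, nonnegative and submodular. By Lemma 1, $F$ is a convex combination of the functions $F-G^o$ plus a nonnegative affine function of $\boldsymbol\pi$. It is thus enough to show $F-G^o\in\Sigma(V,d)$, and we may relabel so that $o$ is the natural ordering.

The function $F-G^o$ is affine in $\boldsymbol\pi$. At $\boldsymbol\pi^j$ it equals $P(\xi_j,u)$, where

$$P(\xi,u)=\psi(u)-\xi u+\psi^*(\xi),\qquad\xi_j=\boldsymbol a(\boldsymbol\pi^j).$$

The slopes $\xi_j$ are nondecreasing. Let $\bar\xi_j$ be the projection of $\xi_j$ onto the closure of $\psi'(\mathcal I)$. If $\xi_j<\bar\xi_j$, then the suprema defining $\psi^*(\xi_j)$ and $\psi^*(\bar\xi_j)$ are both approached as $u\downarrow\underline u$. Finiteness of $\psi^*(\xi_j)$ then forces $\underline u$ to be finite, and $\psi^*(\xi_j)=\psi^*(\bar\xi_j)+(\xi_j-\bar\xi_j)\underline u$. The case $\xi_j>\bar\xi_j$ is symmetric. Hence

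$$P(\xi_j,u)=P(\bar\xi_j,u)+(\bar\xi_j-\xi_j)^+(u-\underline u)+(\xi_j-\bar\xi_j)^+(\overline u-u),$$

where terms with an infinite endpoint are absent.

The coefficients of the last two terms are nonnegative and monotone in $j$. Their affine interpolants are therefore nonnegative on $\{0,1\}^J$, so these terms contribute elements of $\Sigma(V,d)$.

For the first term, exhaust $\mathcal I$ by compact intervals $\mathcal I_m$. Project $\bar\xi_j$ onto $\psi'(\mathcal I_m)$, and let $t_j^m$ be the least preimage of that projection in $\mathcal I_m$. Then $t_0^m\le\dots\le t_J^m$ and $\psi'(t_j^m)\to\bar\xi_j$. Since $\psi^*$ is continuous on its domain,

$$wD_\phi(t_j^m,u)=P(\psi'(t_j^m),u)\to P(\bar\xi_j,u).$$

The interpolant of the first term is thus a limit of functions $w\widehat D_\phi\in\Sigma(V,d)$. Closedness proves the claim.

The condition $F\in\Sigma(V,d)$ requires one Gram matrix of order at most $(J+1)^d\dim V$. We compare coefficients of the multilinear monomials in $\boldsymbol\pi$, using a fixed basis of the span of $1$, $u$, $\phi$ and the pairwise products from $V$. This gives $O((J+1)^{2d})$ linear equations and proves (c). For polynomial pieces, the space of Proposition 1 gives the stated order. □

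## B. Certificates for Polynomials

**Proof of Proposition 1.** Fix $t_0\le\dots\le t_J$ in $\mathcal I$. We use formal Laurent series in $1/X$ whose coefficients are functions of $(\boldsymbol\pi,u)$, and $\operatorname{res}$ denotes the coefficient of $X^{-1}$. Define the exponential transform

$$N(X)=(X-t_0)\prod_{j\in[J]}\Big(\frac{X-t_j}{X-t_{j-1}}\Big)^{\pi_j},$$

and put $N^\lambda=\lambda N+(1-\lambda)(X-u)$ for $\lambda\in[0,1]$.

*Step 1: an integral formula.* Expanding the logarithm shows that $\operatorname{res}\big[Q'(X)\log\frac{X-a}{X-b}\big]=Q(b)-Q(a)$ for every polynomial $Q$. Take $Q=D(\cdot,u)$, for which $Q(u)=0$. We obtain

$$\widehat D=-\operatorname{res}\Big[(X-u)\rho(X)\log\frac{N(X)}{X-u}\Big].$$

Moreover, $\partial_\lambda\log\frac{N^\lambda}{X-u}=\frac1\lambda\big(1-\frac{X-u}{N^\lambda}\big)$. Since polynomials have zero residue,

$$\widehat D=\int_0^1\frac1\lambda\operatorname{res}\Big[\frac{(X-u)^2\rho(X)}{N^\lambda(X)}\Big]\,d\lambda,\tag{6}$$

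and the integrand is a polynomial in $\lambda$. As $\Sigma(V,d)$ is a closed convex cone, it suffices to show that it contains the residue for each $\lambda\in(0,1]$.

*Step 2: positivity with a degree count.* A series has *weight* $e$ if, for every $k$, its coefficient of $X^k$ is a polynomial in $(\boldsymbol\pi,u)$ of degree at most $e-k$. This coefficient must vanish when $k>e$. Weights add under multiplication. A series of weight $e$ is *normalized* if its coefficient of $X^e$ is the constant $1$ or $-1$. Its reciprocal is then normalized of weight $-e$.

A *factor* is one of $\pi_j$, $1-\pi_j$, $u-\underline u$ and $\overline u-u$, with finite endpoints only. Let $\mathfrak P_e$ be the set of series $f$ that admit a finite decomposition

$$f(X)-f(Y)=(X-Y)\sum_k\kappa_k\,v_k(X)v_k(Y),\tag{7}$$

where $\kappa_k$ is a nonnegative constant times a product of $n_k$ factors, $v_k$ has weight $e_k$, and $n_k+2e_k\le e-1$. The following rules hold.

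1. The set $\mathfrak P_e$ is a convex cone that contains every series independent of $X$. Also, $X\in\mathfrak P_1$.
2. Multiplication by a factor or a nonnegative constant maps $\mathfrak P_e$ into $\mathfrak P_{e+1}$.
3. If $f\in\mathfrak P_e$ is normalized of weight $e$, then $-1/f\in\mathfrak P_{-e}$.

The first two rules are immediate. For the third, divide (7) by $f(X)f(Y)$. This replaces $v_k$ by $v_k/f$, which has weight $e_k-e$.

*Step 3: a recursion.* Let $\omega(X)=(X-\underline u)^\epsilon(\overline u-X)^{\epsilon'}$ with $\epsilon,\epsilon'\in\{0,1\}$, where the exponent is zero at an infinite endpoint. Put $m=\epsilon+\epsilon'$. We show that $N/\omega\in\mathfrak P_{1-m}$. Define

$$N_j=\frac{X-t_0}{(X-\underline u)^\epsilon}\prod_{k\le j}\Big(\frac{X-t_k}{X-t_{k-1}}\Big)^{\pi_k},\qquad M_j=\frac{X-t_j}{N_j}.$$

The product is the exponential of $\sum_{k\le j}\pi_k\log\frac{X-t_k}{X-t_{k-1}}$, which has weight $0$ and no constant term. Thus $N_j$ and $M_j$ are normalized of weights $1-\epsilon$ and $\epsilon$. Checking the cases $\pi_j=0$ and $\pi_j=1$ gives

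$$N_j=N_{j-1}-\frac{\pi_j(t_j-t_{j-1})}{M_{j-1}},\qquad M_j=M_{j-1}-\frac{(1-\pi_j)(t_j-t_{j-1})}{N_{j-1}}.$$

The initial pair $(N_0,M_0)$ is $(X-t_0,\,1)$ if $\epsilon=0$, and $\big(1-\frac{t_0-\underline u}{X-\underline u},\,X-\underline u\big)$ if $\epsilon=1$. By the three rules and induction, $N_j\in\mathfrak P_{1-\epsilon}$ and $M_j\in\mathfrak P_\epsilon$ for all $j$. These indices do not grow with $j$, which is why the final degree is independent of $J$.

The case $\epsilon'=0$ is now settled. If $\epsilon'=1$, then

$$\frac{X-\overline u}{N_J}=M_J-\frac{\overline u-t_J}{N_J}\in\mathfrak P_\epsilon,$$

and rule 3 gives $N/\omega\in\mathfrak P_{-\epsilon}$, as required.

The same argument applies with no recursion steps and with $u$ in place of $t_0$ and $t_J$, because $u-\underline u$ and $\overline u-u$ are factors. It gives $(X-u)/\omega\in\mathfrak P_{1-m}$. Hence $N^\lambda/\omega\in\mathfrak P_{1-m}$. This series is normalized of weight $1-m$, so

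$$f=-\omega/N^\lambda\in\mathfrak P_{m-1}.$$

*Step 4: extracting squares.* By the Markov–Lukács theorem (Krein and Nudelman 1977), $\rho$ is a sum of terms $\omega r^2$, with $\omega$ as above and $r$ a real polynomial such that $m+2\deg r\le d-2$. Fix one term, and put $q(X)=(X-u)r(X)$. The identity

$$-\operatorname{res}[q^2f]=\operatorname{res}_X\operatorname{res}_Y\Big[q(X)q(Y)\frac{f(X)-f(Y)}{X-Y}\Big]$$

holds for every Laurent series $f$. Indeed, both sides vanish for $f=X^n$ with $n\ge0$. For $f=-X^{-1-n}$, both equal $\sum_{a+b=n}q_aq_b$, where $q_a$ are the coefficients of $q$. Inserting (7) yields

$$\operatorname{res}\Big[\frac{(X-u)^2\omega r^2}{N^\lambda}\Big]=\sum_k\kappa_k\big(\operatorname{res}[qv_k]\big)^2.$$

The polynomial $\operatorname{res}[qv_k]$ has degree at most $2+\deg r+e_k$. Every nonzero term therefore satisfies

$$n_k+2\deg\operatorname{res}[qv_k]\le(m-2)+4+2\deg r\le d.$$

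A product of factors $\pi_j$ and $1-\pi_j$ is its own square root. Thus $\sqrt{\kappa_k}\operatorname{res}[qv_k]$ is a polynomial of degree at most $d$ in $\boldsymbol\pi$ with coefficients in $V$. By (6), $\widehat D\in\Sigma(V,d)$. □

## C. Certificates for Semialgebraic Functions

Certified functions are closed under addition, multiplication by a nonnegative function of the second argument, and restriction to subintervals. They are also closed under applying one monotone substitution to both arguments. For a decreasing substitution, reverse the points $t_j$ and replace each $\pi_j$ by $1-\pi_j$.

**Lemma 2.** *Let $f$ be a finite sum of products $a(t)b(u)$ with each $a$ continuously differentiable. Suppose that $\partial_tf=\sum_i\tilde a_i(t)\tilde b_i(u)$ is a finite sum with continuous $\tilde a_i\ge0$ and with $\tilde b_i\ge0$. Then $f^2$ is certified.*

*Proof.* Each $\Delta_j=f(t_j,\cdot)-f(t_{j-1},\cdot)$ is a nonnegative combination of the $\tilde b_i$. Direct expansion on $\{0,1\}^J$ gives

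$$\widehat{f^2}=(\widehat f\,)^2+2\sum_{k<j}(1-\pi_k)\pi_j\Delta_k\Delta_j.$$

Take $d=2$, and let $V$ be spanned by the functions $b$ and $(\tilde b_i\tilde b_{i'})^{1/2}$. □

We now consider functions of $(t,\sigma)$ for small $t,\sigma>0$. Write $E\lesssim D$ if, for some $C,\delta>0$, both functions $CD\pm E$ are certified on $(0,\delta)$. Write $E\ll D$ if every $C>0$ works, with $\delta$ depending on $C$.

For fixed $D$, each relation is preserved by linear combinations of the left side. Both relations are transitive, and a chain that contains one $\ll$ yields $\ll$. If $|\omega(\sigma)|\le\varepsilon$, then

$$\varepsilon CD+\omega E=\tfrac{\varepsilon+\omega}2(CD+E)+\tfrac{\varepsilon-\omega}2(CD-E).$$

Thus $E\lesssim D$ implies $\omega E\lesssim D$ for bounded $\omega$, and it implies $\omega E\ll D$ if $\omega(\sigma)\to0$ as $\sigma\downarrow0$.

For a nonzero integer $e$, let $e'$ be the next nonzero integer, so that $(-1)'=1$. Define

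$$B_e(t,\sigma)=\int_\sigma^t\tau^{e-1}\big(\tau^{e'-e}-\sigma^{e'-e}\big)\,d\tau.$$

**Lemma 3.** *Each $B_e$ is certified on $(0,\infty)$, and $B_{e'}\ll B_e$.*

*Proof.* We show that $B_e$ is certified and that $CB_e-B_{e'}$ is certified near zero for some $C$. This suffices because $B_e$ is homogeneous of degree $e'$, which is smaller than the degree of $B_{e'}$. Rescaling both arguments therefore makes $C$ arbitrarily small.

For $e\ge1$, apply Proposition 1 to $\tau^{e-1}$ on $(0,\infty)$ and to $\tau^{e-1}(1-\tau)$ on $(0,1)$.

For $e\le-2$, the substitution $\vartheta=1/\tau$ gives

$$B_e=\sigma\int_{1/\sigma}^{1/t}\vartheta^{-e-2}(\vartheta-1/\sigma)\,d\vartheta,$$

which is certified by Proposition 1. For $e\le-3$, the polynomial $\vartheta^{-e-3}(\vartheta-1)$ on $(1,\infty)$ likewise certifies $B_e-B_{e'}$.

The remaining cases involve

$$B_{-2}=\frac{(t-\sigma)^2}{2\sigma t^2},\qquad B_{-1}=\frac{(t-\sigma)^2}{t},\qquad B_1=\frac{(t-\sigma)^2}2.$$

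Lemma 2 certifies $B_{-1}=(\sqrt t-\sigma/\sqrt t)^2$. On $(0,1/2)$, it also certifies

$$B_{-1}-2B_1=\Big(\sqrt{t(1-t)}-\sigma\sqrt{1/t-1}\Big)^2,\qquad B_{-2}-B_{-1}+\sigma B_1=\frac{\big(1+\sigma^2-\sigma(t+1/t)\big)^2}{2\sigma}.$$

Adding $\frac12(B_{-1}-2B_1)+(1-\sigma)B_1$ to the last expression certifies $B_{-2}-\frac12B_{-1}$. □

Let $\mathcal O$ be the ring of germs at $0$ of real analytic functions that are algebraic over $\mathbb R(t)$. It is closed under differentiation, division by $t$ of germs that vanish at $0$, inversion of germs that do not, and square roots of germs that are positive at $0$. Let $\mathcal R$ be the ring of finite sums of products $a(t)b(\sigma)$ with $a,b\in\mathcal O$. The next lemma follows the tensor approach of Scheiderer (2021).

**Lemma 4.** *(i) If $r\in\mathcal R$ and $r(0,0)>0$, then $r$ is a sum of products $a(t)b(\sigma)$ with $a,b\in\mathcal O$ positive at $0$. In particular, $r$ is a sum of squares in $\mathcal R$.*

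*(ii) If $E\in\mathcal R$ and both $E$ and $\partial_tE$ vanish on the diagonal $t=\sigma$, then $C(t-\sigma)^2\pm E$ are sums of squares in $\mathcal R$ for some $C>0$.*

*Proof.* (i) Write $r=r(0,0)+a_0(t)+b_0(\sigma)+\sum_{i=1}^na_i(t)b_i(\sigma)$, where all $a_i,b_i$ vanish at $0$. Choose $\varepsilon>0$ with $n\varepsilon^2<r(0,0)$, and use

$$a_ib_i=\tfrac12\big[(\varepsilon+a_i)(\varepsilon+b_i)+(\varepsilon-a_i)(\varepsilon-b_i)\big]-\varepsilon^2.$$

Then divide the remaining positive constant between $a_0$ and $b_0$.

(ii) We first show that, for every $h\in\mathcal R$ vanishing on the diagonal, there are $q,b\in\mathcal R$ with

$$qh=(t-\sigma)b,\qquad q(\sigma,\sigma)=1.\tag{8}$$

Such an $h$ is a finite sum of terms $(g(t)-g(\sigma))b(\sigma)$. Since the multipliers $q$ can be multiplied together, it suffices to treat $h=g(t)-g(\sigma)$ with $g\in\mathcal O$.

Let $P(t,y)$ be a nonzero polynomial of least degree in $y$ with $P(t,g(t))=0$. Then $\partial_yP(t,g(t))$ vanishes at $0$ to some finite order $m\ge0$. Write $g=p+t^{m+1}g_1$, with $p$ a polynomial and $g_1\in\mathcal O$. Taylor's formula gives

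$$P(t,p+t^{m+1}y)\equiv P(t,p)+t^{m+1}\partial_yP(t,p)\,y\pmod{t^{2m+2}},$$

and $\partial_yP(t,p)$ has order exactly $m$. Substituting $y=g_1$ shows that $t^{2m+1}$ divides $P(t,p)$. Hence $Q(t,y)=t^{-2m-1}P(t,p+t^{m+1}y)$ is a polynomial with $Q(t,g_1(t))=0$ and $\partial_yQ(0,g_1(0))\ne0$.

Taking divided differences in $Q(t,g_1(t))-Q(\sigma,g_1(\sigma))=0$ gives $q\,(g_1(t)-g_1(\sigma))\in(t-\sigma)\mathcal R$ for some $q\in\mathcal R$ with $q(0,0)\ne0$. The same $q$ works for $g$. Dividing by $q(\sigma,\sigma)$ proves (8).

For $h$ as in (8) and $C$ large, part (i) shows that

$$C(t-\sigma)^2-\tfrac12h^2=(C-b^2)(t-\sigma)^2+(q^2-\tfrac12)h^2\tag{9}$$

is a sum of squares.

Now apply (8) to $E$. The resulting $b$ vanishes on the diagonal because $\partial_tE$ does, so (8) applies to it as well. With new $q,b\in\mathcal R$, we obtain

$$E=(t-\sigma)^2b+(1-q)E,\qquad q(\sigma,\sigma)=1.$$

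By (i), $(C\pm b)(t-\sigma)^2$ are sums of squares for large $C$. Also, $\frac12(1-q)^2+\frac12E^2\pm(1-q)E$ are squares. Adding these to (9) with $h=1-q$ and with $h=E$ completes the proof. □

**Proof of Proposition 2.** The closure of $\operatorname{dom}\phi$ in $[-\infty,\infty]$ is compact. It is therefore enough to fix a point $u_0$ of this closure and a side of $u_0$ on which the domain lies, and to certify $D_\phi$ on a small open interval adjacent to $u_0$ on that side.

*Step 1: a normal form.* Put $u(\sigma)=u_0\pm\sigma^n$ if $u_0$ is finite, and $u(\sigma)=\pm\sigma^{-n}$ otherwise. By Puiseux's theorem for semialgebraic germs (Bochnak et al. 1998), we can choose $n\ge1$ so that $\phi(u(\sigma))$ agrees with an element of $\mathcal O[1/\sigma]$ for small $\sigma>0$. The slope $c(\sigma)=\phi'(u(\sigma))$ then lies in the same ring.

Let $D(t,\sigma)=D_\phi(u(t),u(\sigma))$, multiplied by $\sigma^n$ if $u_0$ is infinite. It suffices to certify $D$ near zero. Since $\partial_tD_\phi(u(t),u(\sigma))=c'(t)(u(t)-u(\sigma))$, we have

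$$D(t,\sigma)=\int_\sigma^tg(\tau)(\tau^n-\sigma^n)\,d\tau,$$

where $g=\pm c'$ in the finite case and $g=\mp t^{-n}c'$ in the infinite case. Convexity gives $g\ge0$.

Both $g$ and $t^ng$ are linear combinations of $c'$ and $uc'=(uc-\phi(u))'$. They therefore have antiderivatives in $\mathcal O[1/t]$, and neither has a $t^{-1}$ term. If $g=0$, there is nothing to prove. Otherwise,

$$g(t)=\sum_{a\ge a_0}g_at^{a-1},\qquad g_{a_0}>0,$$

and the indices $a=0$ and $a=-n$ do not occur.

*Step 2: individual terms.* For $a\notin\{0,-n\}$, telescoping gives

$$T_a:=\int_\sigma^t\tau^{a-1}(\tau^n-\sigma^n)\,d\tau=\sum_{a\le e<a+n,\ e\ne0}\sigma^{a+n-e'}B_e.\tag{10}$$

Write $T=T_{a_0}$. By Lemma 3, all summands of $T$ are certified, so each of them is $\lesssim T$. The last summand has $e'=a_0+n$ and coefficient $1$. Lemma 3 therefore gives

$$B_e\ll T\qquad\text{for all nonzero }e\ge a_0+n.\tag{11}$$

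Let $a>a_0$. A summand of (10) with $e<a_0+n$ is $\sigma^{a-a_0}$ times a summand of $T$. Every other summand is a bounded multiple of a function in (11). Hence $T_a\ll T$.

*Step 3: the remainder.* Let $k=\max\{1,a_0+n\}$. Then

$$D_1:=D-\sum_{a_0\le a<2k}g_aT_a=F(t)-F(\sigma)-\sigma^n\big(G(t)-G(\sigma)\big),$$

with $G\in t^{2k}\mathcal O$ and $F\in t^{2k+n}\mathcal O$. These germs are algebraic because they differ from the antiderivatives in Step 1 by Laurent polynomials. We have

$$B_{2k}=\frac{t^{2k+1}}{2k+1}-\frac{\sigma t^{2k}}{2k}+\frac{\sigma^{2k+1}}{2k(2k+1)}.$$

Set $\omega(\sigma)=2k(2k+1)\,\sigma^{-2k-1}(\sigma^nG(\sigma)-F(\sigma))\in\mathcal O$. The terms free of $t$ cancel in $D_1-\omega B_{2k}$, so

$$D_1=\omega B_{2k}+t^{2k}E$$

for some $E\in\mathcal R$. Both $E$ and $\partial_tE$ vanish on the diagonal, since the same holds for $D_1$ and $B_{2k}$. By (11), $\omega B_{2k}\ll T$.

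By Lemma 4(ii), each of $C(t-\sigma)^2\pm E$ is a sum of $m$ squares $h^2$ with $h\in\mathcal R$, for some common $m$. Necessarily $h(0,0)=0$. For each such $h$, put $f_\pm=t^k-\sigma^k\pm t^kh$. Then

$$\partial_tf_\pm=t^{k-1}\big(k\pm(kh+t\,\partial_th)\big).$$

The second factor lies in $\mathcal R$ and is positive at the origin. Lemmas 4(i) and 2 thus certify $\frac12(f_+^2+f_-^2)=(t^k-\sigma^k)^2+t^{2k}h^2$ near zero. Summing over the squares gives

$$t^{2k}E\lesssim R:=m(t^k-\sigma^k)^2+Ct^{2k}(t-\sigma)^2.$$

The polynomial $R$ vanishes on the diagonal, and $\partial_tR$ is divisible by $t^{k-1}(t-\sigma)$. Hence $R$ is a finite combination of the $B_e$ with $e\ge k$, with coefficients that are polynomials in $\sigma$. By (11), $R\ll T$, and so $D_1\ll T$.

Steps 2 and 3 give $D-g_{a_0}T\ll T$. Taking the constant $g_{a_0}$ in the definition of $\ll$ shows that $D$ is certified near zero. □
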